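\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!55!black,urlcolor=blue!55!black,citecolor=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{A Short Inductive Proof of the Logarithmic-Free Moment Bound\\ for Uniformly Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalization error of a uniformly stable algorithm is governed by a sum of weakly interacting functions of independent random variables. Nguyen-Cung and Nguyen \cite{nn2026} recently determined the order of the moments of such sums, removing a factor $\log n$ from a bound of Bousquet, Klochkov, and Zhivotovskiy \cite{bkz2020}. We give a short elementary proof of their theorem, with smaller constants. Suppose that $Z=(Z_1,\ldots,Z_n)$ has independent coordinates, that $\E[g_i(Z)\mid Z_{-i}]=0$ and $\abs{\E[g_i(Z)\mid Z_i]}\le M$, and that no single coordinate other than the $i$th can move $g_i$ by more than $\beta$. We show that, for all $p\ge2$,
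\[
\norm{\sum_{i=1}^n g_i(Z)}_{L_p}\le 4pn\beta+M\sqrt{pn}.
\]
The proof rests on an inequality for the expectation of a product, obtained by subtracting from each factor its infimum over the other coordinates, expanding, and using induction on $n$. It works directly on an arbitrary product space, and the only result it quotes is the bounded-differences inequality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A learning algorithm generalizes well if no single training example has much influence on its output. To make this quantitative, consider an algorithm $A$ that maps a sample $S=(Z_1,\ldots,Z_n)\sim P^n$ to a predictor $A_S$, and a loss $\ell$ with values in $[0,L]$. The generalization error is the difference between the two risks
\[
R(A_S)=\int\ell(A_S,z)\,P(\mathrm dz),
\qquad
R_{\mathrm{emp}}(A_S)=\frac1n\sum_{i=1}^n\ell(A_S,Z_i).
\]
One calls $A$ $\gamma$-uniformly stable if replacing one point of any sample changes $\ell(A_S,z)$ by at most $\gamma$, whatever the test point $z$. Bousquet and Elisseeff \cite{be2002}, to whom the definition is due, proved that, with probability at least $1-\delta$,
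\[
\abs{R(A_S)-R_{\mathrm{emp}}(A_S)}
\lesssim
\gamma\sqrt{n\log\frac1\delta}+L\sqrt{\frac{\log(1/\delta)}{n}}.
\]
Here $\delta\le1/e$, and $\lesssim$ hides a universal constant. Feldman and Vondr\'ak replaced the first term by $\sqrt{\gamma L\log(1/\delta)}$ in \cite{fv2018}, and then by $\gamma\log n\log(n/\delta)$ in \cite{fv2019}.

Bousquet, Klochkov, and Zhivotovskiy \cite{bkz2020} recast the problem in terms of functions $g_1,\ldots,g_n$ of a vector $Z$ with independent coordinates. They assumed that
\[
\E[g_i(Z)\mid Z_{-i}]=0,\qquad\abs{\E[g_i(Z)\mid Z_i]}\le M,
\]
where $Z_{-i}=(Z_j)_{j\ne i}$, and that $g_i$ has differences bounded by $\beta$ in each coordinate $j\ne i$. Using nested partitions of the coordinates, they bounded the $L_p$ norm of $\sum_ig_i$ by a constant times $pn\beta\log n+M\sqrt{pn}$. Their examples \cite[Proposition~9]{bkz2020} show that, for $p$ between an absolute constant and $n$, only the factor $\log n$ could be superfluous. Nguyen-Cung and Nguyen \cite[Theorem~1]{nn2026} proved that it is: for all $p\ge2$,
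\begin{equation}\label{eq:intro-nn}
\norm{\sum_{i=1}^n g_i(Z)}_{L_p}\le16pn\beta+M\sqrt{2pn}.
\end{equation}
The stability term in the generalization bound thereby becomes $\gamma\log(1/\delta)$. On the sharpness of this tail for learning algorithms, see \cite{dewasurendra2026,nn2026hilbert}.

We know of two proofs of a bound of the form \eqref{eq:intro-nn}. The original one \cite{nn2026} starts on the Rademacher cube. There it compares an exponential moment with the expectation of a product, identifies that expectation with the mean number of fixed points of a random map, and estimates the second factorial moment of this number. A symmetrization with two copies of each coordinate then carries the result to general product spaces, at the price of a centering defect that needs its own estimate. The second proof, by the same authors \cite{nn2026hilbert}, gives $15pn\beta+2M\sqrt{pn}$ and also covers Hilbert-valued functions and unequal sensitivities. It uses the Hoeffding decomposition and duality to pass to a second-order difference operator, proves a weak type $(1,1)$ bound through a convex minimization problem, and concludes by Marcinkiewicz interpolation. Chen, Chewi, Lu, and Zhang \cite{cclz2026} had used a scheme of this kind for the Gaussian divergence.

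\paragraph{Our contribution.}
We give a proof that needs none of this machinery. Under the hypotheses of \eqref{eq:intro-nn}, it yields
\[
\norm{\sum_{i=1}^n g_i(Z)}_{L_p}\le4pn\beta+M\sqrt{pn}
\qquad(p\ge2),
\]
which implies \eqref{eq:intro-nn}. The new ingredient is a product inequality, Lemma~\ref{lem:product}, stated in a form that can be proved by a short induction. Because it holds on every product space, it replaces both the fixed-point count and the whole transfer argument of \cite{nn2026}. We do not treat the extensions in \cite{nn2026hilbert}.

\paragraph{Proof outline.}
Two elementary steps are taken from \cite{nn2026}. The first is to pass to the doubly centered functions $h_i=g_i-\E[g_i\mid Z_i]$. The second is to compare their sum with a product, which we do through the pointwise bound
\[
t\sum_{i=1}^nh_i\le\log\prod_{i=1}^n(1+th_i)+t^2\sum_{i=1}^nh_i^2,
\qquad t=\frac1{4n\beta}.
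\]
Bounded differences controls each $h_i^2$, so the task is to show that the product has bounded expectation. We split its $i$th factor into the infimum over $Z_{-i}$, which depends on $Z_i$ alone, and a nonnegative remainder. The remainders satisfy hypotheses of the same form as the factors. When the product is expanded, every term containing fewer than $n$ remainders is therefore covered by induction. The one term left is the product of all $n$ remainders, and for it the trivial pointwise bound is enough.

Splitting a conditional density into its lower envelope and a remainder is a classical device. It goes back to Doeblin's minorization for Markov chains, and is iterated in Kalikow's decomposition \cite{kalikow1990} and in perfect simulation \cite{cff2002}. We have not seen it used for the present problem.

\section{Notations and Preliminaries}\label{sec:preliminaries}

Throughout, $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$, and $\norm X_{L_p}=(\E\abs X^p)^{1/p}$. Empty products equal $1$. The coordinates of $Z=(Z_1,\ldots,Z_n)$ are independent and take values in arbitrary measurable spaces. For $I\subseteq[n]$ we put $Z_{-I}=(Z_j)_{j\notin I}$ and $Z_{-i}=Z_{-\{i\}}$. All functions are real-valued and measurable, and we often write $f$ for $f(Z)$. Relations between random variables are meant almost surely.

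A function on a product space has \emph{sensitivity at most $c$ in coordinate $j$} if its values differ by at most $c$ at any two points that agree outside coordinate $j$. If $f$ has sensitivity at most $c$ in every coordinate $j\ne i$, then changing these coordinates one at a time gives
\begin{equation}\label{eq:oscillation}
\abs{f(z_i,z_{-i})-f(z_i,z'_{-i})}\le nc
\qquad\text{for all }z_i,\ z_{-i},\ z'_{-i}.
\end{equation}

To pass from exponential moments to $L_p$ norms, note that $x/p\le e^{x/p-1}$, and hence $x_+^p\le(p/e)^pe^x$, for all real $x$ and $p\ge1$. Thus every real random variable $X$ satisfies
\begin{equation}\label{eq:exp-to-moment}
\norm{X_+}_{L_p}\le\frac pe\left(\E e^X\right)^{1/p}.
\end{equation}

We quote McDiarmid's bounded-differences inequality \cite{mcdiarmid1989} in its exponential form; see also the proof of \cite[Theorem~6.2]{blm2013}. Let $X$ be a function of $N$ independent random variables with sensitivity at most $c$ in each of them, and let $\E X=0$. Then
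\begin{equation}\label{eq:mcdiarmid}
\E e^{\lambda X}\le e^{\lambda^2Nc^2/8}
\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
Its usual consequence for moments is derived in Appendix~\ref{app:bd}.

\begin{lemma}\label{lem:bd}
If $X$ is as in \eqref{eq:mcdiarmid} and $p\ge2$, then $\norm X_{L_p}\le\frac c2\sqrt{pN}$.
\end{lemma}

\section{Main Result}\label{sec:main}

The following is \cite[Theorem~1]{nn2026}, with the constants $16$ and $\sqrt2$ lowered to $4$ and $1$.

\begin{theorem}\label{thm:main}
For each $i\in[n]$, let $g_i$ be an integrable function of $Z$ that has sensitivity at most $\beta$ in every coordinate $j\ne i$ and satisfies
\[
\E[g_i\mid Z_{-i}]=0,
\qquad
\abs{\E[g_i\mid Z_i]}\le M.
\]
Then, for all $p\ge2$,
\[
\norm{\sum_{i=1}^n g_i}_{L_p}\le4pn\beta+M\sqrt{pn}.
\]
\end{theorem}

\subsection{Reduction to Doubly Centered Functions}\label{subsec:reduction}

As in \cite{nn2026}, write $g_i=\zeta_i+h_i$, where
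\[
\zeta_i(z_i)=\E g_i(z_i,Z_{-i}),
\qquad
h_i(z)=g_i(z)-\zeta_i(z_i).
\]
By \eqref{eq:oscillation}, $\zeta_i$ is finite everywhere. The variables $\zeta_i(Z_i)=\E[g_i\mid Z_i]$ are independent, have mean zero, and lie in $[-M,M]$. Lemma~\ref{lem:bd} with $c=2M$ therefore shows that
\begin{equation}\label{eq:linear}
\norm{\sum_{i=1}^n\zeta_i}_{L_p}\le M\sqrt{pn}.
\end{equation}
Since $\zeta_i$ is a centered function of the $i$th coordinate alone, $h_i$ still has sensitivity at most $\beta$ in every coordinate $j\ne i$, and
\begin{equation}\label{eq:double-center}
\E[h_i\mid Z_{-i}]=0,
\qquad
\E[h_i\mid Z_i]=0.
\end{equation}

\subsection{The Doubly Centered Estimate on General Product Spaces}\label{subsec:estimate}

What is left to prove is the following bound.

\begin{proposition}\label{prop:interaction}
For each $i\in[n]$, let $h_i$ satisfy \eqref{eq:double-center} and have sensitivity at most $\beta$ in every coordinate $j\ne i$. Then, for all $p\ge2$,
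\[
\norm{\sum_{i=1}^nh_i}_{L_p}\le4pn\beta.
\]
\end{proposition}

We deduce it from the next lemma, whose inductive proof is in Appendix~\ref{app:product}. Let $\xi$ be a standard exponential random variable, so that $\E\xi^n=n!$ and $\E e^{s\xi}=1/(1-s)$ for $s<1$.

\begin{lemma}\label{lem:product}
Let $b,\mu_1,\ldots,\mu_n\ge0$ be constants. For each $i\in[n]$, let $f_i$ have sensitivity at most $b$ in every coordinate $j\ne i$, and suppose that $f_i(Z)\ge0$ and $\E[f_i\mid Z_{-i}]=\mu_i$ almost surely. Then
\[
\E\prod_{i=1}^nf_i\le\E\prod_{i=1}^n(\mu_i+eb\xi).
\]
\end{lemma}

General means $\mu_i$ are needed only to carry the induction. When all of them equal $1$ and $enb<1$, the lemma gives
\begin{equation}\label{eq:product-one}
\E\prod_{i=1}^nf_i\le\E e^{enb\xi}=\frac1{1-enb}.
\end{equation}
On the Rademacher cube, this recovers the product estimate \cite[Lemma~3]{nn2026}.

\begin{proof}[Proof of Proposition~\ref{prop:interaction}]
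Given $Z_i$, the function $h_i$ has mean zero and sensitivity at most $\beta$ in each remaining coordinate. Hence \eqref{eq:oscillation} and Lemma~\ref{lem:bd}, applied conditionally on $Z_i$, give
\begin{equation}\label{eq:single}
\abs{h_i}\le n\beta,
\qquad
\norm{h_i^2}_{L_p}=\norm{h_i}_{L_{2p}}^2\le\frac{pn\beta^2}2.
\end{equation}
In particular, we may assume that $\beta>0$. Put $t=1/(4n\beta)$, so that $\abs{th_i}\le1/4$, and let
\[
W=\prod_{i=1}^n(1+th_i)+\prod_{i=1}^n(1-th_i).
\]
For either sign, the functions $f_i=1\pm th_i$ satisfy the hypotheses of Lemma~\ref{lem:product} with $\mu_i=1$ and $b=1/(4n)$. So \eqref{eq:product-one} gives $\E W\le2/(1-e/4)<25/4$. By \eqref{eq:exp-to-moment}, and since $p\ge2$,
\begin{equation}\label{eq:logW}
\norm{(\log W)_+}_{L_p}\le\frac pe\,(\E W)^{1/p}\le\frac{5p}{2e}.
\end{equation}

For $\abs x\le1/4$ we have $x\le\log(1+x)+x^2$, because the right side minus the left vanishes at $0$ and its derivative $x(1+2x)/(1+x)$ has the sign of $x$. Summing this inequality over $i$, once with $x=th_i$ and once with $x=-th_i$, we get
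\[
\abs{\sum_{i=1}^nh_i}\le\frac1t(\log W)_++t\sum_{i=1}^nh_i^2.
\]
Now take $L_p$ norms and insert \eqref{eq:single} and \eqref{eq:logW}:
\[
\norm{\sum_{i=1}^nh_i}_{L_p}
\le4n\beta\cdot\frac{5p}{2e}+\frac1{4n\beta}\cdot\frac{pn^2\beta^2}2
=\left(\frac{10}e+\frac18\right)pn\beta
\le4pn\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sum_ig_i=\sum_ih_i+\sum_i\zeta_i$, it suffices to add the bounds in Proposition~\ref{prop:interaction} and \eqref{eq:linear}.
\end{proof}

\section{Uniformly Stable Algorithms}\label{sec:stable}

We return to the setting of the introduction, with a $\gamma$-uniformly stable algorithm $A$ and a loss in $[0,L]$. Theorem~\ref{thm:main} gives \cite[Corollary~1]{nn2026} with smaller constants.

\begin{corollary}\label{cor:stable}
For all $p\ge2$,
\[
\norm{R(A_S)-R_{\mathrm{emp}}(A_S)}_{L_p}\le9p\gamma+L\sqrt{\frac pn}.
\]
Moreover, if $0<\delta<1$, then outside an event of probability at most $\delta$,
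\[
\abs{R(A_S)-R_{\mathrm{emp}}(A_S)}
\le9e\gamma\log\frac{e^2}\delta+eL\sqrt{\frac{\log(e^2/\delta)}n}.
\]
\end{corollary}

\begin{proof}
We recall the reduction in \cite[Lemma~7]{bkz2020}. Let $S^i$ be the sample $S$ with $Z_i$ replaced by an independent copy $Z_i'$, and set
\[
g_i(S)=\E_{Z_i'}\left[R(A_{S^i})-\ell(A_{S^i},Z_i)\right].
\]
Then $\abs{g_i}\le L$, and $\E[g_i\mid Z_{-i}]=0$ because $Z_i$ is independent of $S^i$. By stability, $g_i$ has sensitivity at most $2\gamma$ in each coordinate $j\ne i$, and it lies within $2\gamma$ of $R(A_S)-\ell(A_S,Z_i)$. Theorem~\ref{thm:main} thus yields
\[
\norm{R(A_S)-R_{\mathrm{emp}}(A_S)}_{L_p}
\le2\gamma+\frac1n\norm{\sum_{i=1}^ng_i}_{L_p}
\le(8p+2)\gamma+L\sqrt{\frac pn},
\]
and $8p+2\le9p$. By Markov's inequality, the absolute error exceeds $e$ times its $L_p$ norm with probability at most $e^{-p}$. The choice $p=\log(e^2/\delta)$ gives the second assertion.
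\end{proof}

\begin{thebibliography}{99}

\bibitem{blm2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{be2002}
O.~Bousquet and A.~Elisseeff.
\newblock Stability and generalization.
\newblock \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{bkz2020}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy.
\newblock Sharper bounds for uniformly stable algorithms.
\newblock In \emph{Conference on Learning Theory}, 2020.

\bibitem{cclz2026}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang.
\newblock Sharp Gaussian divergence and Bernstein--Markov inequalities.
\newblock arXiv:2609.32851, 2026.

\bibitem{cff2002}
F.~Comets, R.~Fern\'andez, and P.~A. Ferrari.
\newblock Processes with long memory: regenerative construction and perfect simulation.
\newblock \emph{Annals of Applied Probability}, 12(3):921--943, 2002.

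\bibitem{dewasurendra2026}
P.~Dewasurendra.
\newblock The sharp tail of uniform stability.
\newblock arXiv:2608.24098, 2026.

\bibitem{fv2018}
V.~Feldman and J.~Vondr\'ak.
\newblock Generalization bounds for uniformly stable algorithms.
\newblock In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{fv2019}
V.~Feldman and J.~Vondr\'ak.
\newblock High probability generalization bounds for uniformly stable algorithms with nearly optimal rate.
\newblock In \emph{Conference on Learning Theory}, 2019.

\bibitem{kalikow1990}
S.~Kalikow.
\newblock Random Markov processes and uniform martingales.
\newblock \emph{Israel Journal of Mathematics}, 71:33--54, 1990.

\bibitem{mcdiarmid1989}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{nn2026}
T.~Nguyen-Cung and B.~T. Nguyen.
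\newblock Logarithmic-free moment and generalization bounds for uniformly stable algorithms.
\newblock arXiv:2608.09870, 2026.

\bibitem{nn2026hilbert}
T.~Nguyen-Cung and B.~T. Nguyen.
\newblock Algorithmic stability I: Concentration in Hilbert space.
\newblock arXiv:2611.39677, 2026.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:bd}}\label{app:bd}

\begin{proof}
If $Nc=0$, then $X=0$. Otherwise let $\lambda=(2/c)\sqrt{p/N}$. By \eqref{eq:mcdiarmid}, we have $\E e^{\lambda\abs X}\le\E e^{\lambda X}+\E e^{-\lambda X}\le2e^{p/2}$. Applying \eqref{eq:exp-to-moment} to $\lambda\abs X$ gives
\[
\norm X_{L_p}\le\frac p{e\lambda}\,2^{1/p}\sqrt e
=\frac{2^{1/p}}{\sqrt e}\cdot\frac c2\sqrt{pN}
\le\frac c2\sqrt{pN}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}

\begin{proof}
We use strong induction on $n$. For $n=0$ both sides equal $1$, so let $n\ge1$. Define $u_i(z_i)$ to be the essential infimum of the random variable $f_i(z_i,Z_{-i})$. It is finite by \eqref{eq:oscillation}, and it is measurable in $z_i$ because $u_i(z_i)\ge s$ exactly when $\Pp\{f_i(z_i,Z_{-i})<s\}=0$. Put
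\[
r_i(z)=f_i(z)-u_i(z_i),
\qquad
\rho_i=\mu_i-\E u_i.
\]
By Fubini's theorem and \eqref{eq:oscillation}, almost surely
\[
u_i\ge0,
\qquad
0\le r_i\le nb,
\qquad
\E[r_i\mid Z_{-i}]=\rho_i\ge0.
\]
As $u_i$ depends only on $z_i$, the remainder $r_i$ has sensitivity at most $b$ in every coordinate $j\ne i$.

We claim that, for every $I\subseteq[n]$,
\begin{equation}\label{eq:remainders}
\E\left[\,\prod_{i\in I}r_i\;\middle|\;Z_{-I}\right]\le\E\prod_{i\in I}(\rho_i+eb\xi).
\end{equation}
If $I\ne[n]$, this is the induction hypothesis. Indeed, for almost every fixed value of $Z_{-I}$, the functions $(r_i)_{i\in I}$ of the $\abs I<n$ variables $(Z_i)_{i\in I}$ satisfy the assumptions of the lemma, with means $\rho_i$ and the same $b$. If $I=[n]$, then $n^n\le e^nn!$ and $\rho_i\ge0$ give
\[
\prod_{i=1}^nr_i\le(nb)^n\le(eb)^nn!=\E(eb\xi)^n\le\E\prod_{i=1}^n(\rho_i+eb\xi).
\]
This proves \eqref{eq:remainders}.

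Finally, expand $\prod_if_i=\prod_i(u_i+r_i)$. The factors $u_i$ with $i\notin I$ are nonnegative, independent, and determined by $Z_{-I}$, so \eqref{eq:remainders} yields
\begin{align*}
\E\prod_{i=1}^nf_i
&=\sum_{I\subseteq[n]}\E\left[\,\prod_{i\notin I}u_i\prod_{i\in I}r_i\right]
\le\sum_{I\subseteq[n]}\left(\prod_{i\notin I}\E u_i\right)\E\prod_{i\in I}(\rho_i+eb\xi)\\
&=\E\prod_{i=1}^n(\E u_i+\rho_i+eb\xi)
=\E\prod_{i=1}^n(\mu_i+eb\xi).\qedhere
\end{align*}
\end{proof}

\end{document}
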